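\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\bar{v}}
\allowdisplaybreaks

\begin{document}

\title[Semi-Markov decision problems with monotone utilities]
{Discounted Semi-Markov Decision Problems with Monotone Utilities: Criteria for Uniqueness and for Convergence Uniform in the Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We minimize the expected utility of the discounted cost of a semi-Markov decision process with countably many states, compact action sets and bounded cost rate, under the usual continuity and regularity assumptions. For convex or concave utilities, Bhabak and Saha proved that the Bellman equation has a unique solution between two natural bounds and that value iteration converges from both. We allow arbitrary nondecreasing utilities, including those with jumps. These conclusions hold for all such utilities if and only if they hold for one step function, and the convergence is then uniform in the utility. This is the case if the sojourn times are atomless and no policy can keep the cost rate constant forever. If in addition the state space is finite, the relative error decays geometrically, with constants independent of the utility. For models with finitely many states, actions and sojourn times we prove a dichotomy: either uniqueness fails for a step function, or this uniform geometric bound holds.
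\end{abstract}

\maketitle

\section{Introduction}
This article is about the infinite horizon control of a semi-Markov process on a countable state space. The running cost is bounded and discounted, and the controller minimizes the expectation of a utility $U$ of the total cost. We assume only that $U$ is nondecreasing. It may have jumps, which model penalties for exceeding a budget, and there may be infinitely many of them. We ask when the Bellman equation determines the value, and how fast value iteration converges.

Risk-sensitive control of Markov chains goes back to Howard and Matheson \cite{HM}. In discrete time, general utilities were studied by Kadota, Kurano and Yasuda \cite{KKY} and by B\"auerle and Rieder \cite{BR}. For semi-Markov processes, Huang, Lian and Guo \cite{HLG} treated a finite horizon, and Bhabak and Saha \cite{BS} the discounted infinite horizon. In \cite{BS} the utility is continuous, strictly increasing, and either convex, or concave with a finite derivative at zero. The value is shown to be the only solution of the Bellman equation between two explicit bounds, the iterates of both bounds converge to it, and there is an optimal policy that is stationary on an augmented state space. The proof bounds the effect of the remaining cost under every policy, and the error estimate is proportional to a derivative of $U$. The discounted results of \cite{Pires} likewise rest on a Lipschitz condition. Such truncation arguments extend to continuous utilities and break down at a jump, as is noted in \cite{Cat}.

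Most work on discontinuous utilities concerns a single step, that is, a threshold probability. Optimality equations, uniqueness conditions and optimal policies for this criterion are studied in \cite{White, WL, OT} in discrete time and in \cite{WCH} for semi-Markov processes. Strict and non-strict thresholds are compared in \cite{SO}. Br\'azdil et al.\ \cite{Solv} show that the optimal probability can be discontinuous in the threshold, and approximate it after a perturbation of the threshold. Bertrand et al.\ \cite{Cat} give algorithms for piecewise Lipschitz utilities with finitely many jumps, in finite discrete-time models whose discount factor is the reciprocal of an integer.

We prove three main results. First, uniqueness holds for \emph{every} nondecreasing utility if and only if it holds for one step function, and value iteration then converges uniformly in the utility (Theorem \ref{reduction}). It suffices that the sojourn times be atomless and that no policy can keep the cost rate constant forever. Second, under a condition involving finitely many jumps of the process, the gap between the upper and lower iterates is at most $K\gamma^n$ times the initial gap, where $K$ and $\gamma<1$ do not depend on $U$ (Theorem \ref{rate}). On a finite state space this condition follows from the sufficient condition just mentioned. Third, for finitely many states and actions, we identify the only obstruction to uniqueness, which we call a trap (Theorem \ref{trap}). If the sojourn times also take finitely many values, as in a discrete-time model, the absence of traps already gives the uniform geometric bound (Theorem \ref{dichotomy}). We know of no earlier convergence result that is uniform over all nondecreasing utilities. The difficulty is that even an optimal policy may steer the total cost exactly onto a jump of $U$.

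The state augmentation and the two-sided iteration are taken from \cite{BR, BS}. The least cost that can be guaranteed, and stationary policies that guarantee it, appear for finite discrete-time models in \cite{Solv}. Section 2 sets up the model. Section 3 collects standard finite horizon facts. Section 4 contains the main results and ends with examples.

\section{The Control Model}
The model has the following components.
\begin{itemize}
\item A countable state space $E$, with the discrete topology.
\item A Borel action space $A$, and a nonempty set $A(i)\subset A$ of admissible actions for each $i\in E$.
\item A stochastic kernel $Q(ds,j|i,a)$ on $(0,\infty)\times E$, giving the joint law of the sojourn time and the next state.
\item A cost rate $C(i,a)\in[0,\bar c]$, where $0<\bar c<\infty$, and a discount rate $\alpha>0$. We put $q(i,a)=C(i,a)/\alpha$ and $b=\bar c/\alpha$.
\item A nondecreasing utility $U:\mathbb R\to\mathbb R$. A utility given on $[0,\infty)$ is extended to the left by the constant $U(0)$.
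\end{itemize}
Let $T_n$ be the $n$th jump time, $X_n$ the state entered at that time, and $A_n$ the action then chosen. Let $\FF_n$ be the $\sigma$-field of the history up to the $n$th jump. A policy $\pi$ chooses $A_n\in A(X_n)$ as a measurable function of this history. The criterion to be minimized is
\[
\EE^\pi_i\Big[U\Big(\sum_{n\ge0}\int_{T_n}^{T_{n+1}}e^{-\alpha u}C(X_n,A_n)\,du\Big)\Big].
\]
The next two assumptions are in force throughout the paper.

\begin{assumption}\label{A1}
For some $\delta,\epsilon>0$ we have $Q((0,\delta],E|i,a)\le1-\epsilon$ for all $i\in E$ and $a\in A(i)$.
\end{assumption}

\begin{assumption}\label{A2}
For each $i$, the set $A(i)$ is compact, $C(i,\cdot)$ is continuous, and $a\mapsto Q(\cdot|i,a)$ is weakly continuous.
\end{assumption}

\begin{remark}
Both follow from the assumptions of \cite{BS}. Only weak continuity needs a comment. Apply Assumption 2(iii) of \cite{BS} to $U(\lambda)$ and to $U(\lambda)+\kappa1_D(t,j)1_{\{\lambda\le b\}}$, where $D$ is a Borel set bounded in $t$ and $\kappa>0$ is small. This makes $Q(D|i,\cdot)$ continuous for every such $D$, which implies weak continuity.
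\end{remark}

\section{Finite Horizon Problem}
As in \cite{BS}, we add the time and the accumulated cost to the state. We write $x=(t,i,\lambda)\in[0,\infty)\times E\times\mathbb R$, and always $z=e^{-\alpha t}$. Under $\PP^\pi_x$ the process $S_n=(T_n,X_n,\Lambda_n)$ starts at $x$, and
\[
Z_n=e^{-\alpha T_n},\qquad \Lambda_{n+1}=\Lambda_n+q(X_n,A_n)(Z_n-Z_{n+1}),\qquad \Lambda_\infty=\lim_n\Lambda_n .
\]
The subscript $i$ stands for the initial state $(0,i,0)$, from which $\Lambda_\infty$ is the total discounted cost. We shall often use the following scaling property. Given the history up to step $k$, the process $\big(X_{k+n},(\Lambda_{k+n}-\Lambda_k)/Z_k,Z_{k+n}/Z_k\big)_{n\ge0}$ has the law of $(X_n,\Lambda_n,Z_n)_{n\ge0}$ under some policy started at $(0,X_k,0)$. Conversely, every policy can be used as a continuation in this way.

With $\rho=1-\epsilon+\epsilon e^{-\alpha\delta}<1$, Assumption \ref{A1} gives
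\begin{equation}\label{decay}
\EE^\pi_x[Z_{k+n}|\FF_k]\le\rho^nZ_k .
\end{equation}
Hence the nested intervals
\[
I_n=[\Lambda_n,\Lambda_n+bZ_n]
\]
shrink almost surely to the point $\Lambda_\infty$.

Let $U_-$ and $U_+$ be the left- and right-continuous versions of $U$. Let $\mu$ be the Lebesgue--Stieltjes measure of $U$, so that $\mu[u,u')=U_-(u')-U_-(u)$. Put
\[
\lv(x)=U_-(\lambda),\qquad \uv(x)=U_+(\lambda+bz),
\]
and note that $(\uv-\lv)(S_n)=\mu(I_n)$. Let $B$ be the set of Borel functions $v$ with $\lv\le v\le\uv$. For continuous $U$ these are the bounds used in \cite{BS}. For $v\in B$ define
\begin{align*}
Lv(x,a)&=\sum_j\int v\big(t+s,j,\lambda+q(i,a)z(1-e^{-\alpha s})\big)Q(ds,j|i,a),\\
Tv(x)&=\inf_{a\in A(i)}Lv(x,a).
\end{align*}
A \emph{minimizer} of $v$ is a Borel map $f$ with $f(x)\in A(i)$ and $Lv(x,f(x))=Tv(x)$ for all $x$. We also write $f$ for the stationary policy $A_n=f(S_n)$. The operator $T$ is monotone. Since the $I_n$ are nested, $T\lv\ge\lv$ and $T\uv\le\uv$.

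\begin{theorem}\label{finite}
Let $v\in B$.
\begin{itemize}
\item[(a)] If $v$ is lower semicontinuous, then so is $Tv$, and $v$ has a minimizer.
\item[(b)] If $v$ is upper semicontinuous, then so is $Tv$.
\item[(c)] In both cases $T^nv\in B$ and $T^nv(x)=\inf_\pi\EE^\pi_x[v(S_n)]$ for all $n$.
\end{itemize}
\end{theorem}

\begin{proof}
The law of $S_1$ is weakly continuous in $(x,a)$, and $v$ is bounded on sets where $\lambda$ is bounded. So $Lv$ inherits the semicontinuity of $v$. Parts (a) and (b) follow from compactness of $A(i)$ and the usual selection theorem \cite[Propositions 7.31--7.33]{BeS}. In case (b) the infimum may be taken over a countable dense subset of $A(i)$, so Borel $\varepsilon$-minimizers exist. Under any policy, $T^{n-k}v(S_k)$, $0\le k\le n$, is a submartingale. This gives one inequality in (c), and using $\varepsilon$-minimizers at each step gives the other.
\end{proof}

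The theorem applies to $\lv$, which is lower semicontinuous, and to $\uv$, which is upper semicontinuous.

\section{Infinite Horizon Problem}
Let $V(x)=\inf_\pi\EE^\pi_x[U(\Lambda_\infty)]$. Define $V_-$ and $V_+$ in the same way from $U_-$ and $U_+$.

\subsection{Monotone Utility Function}
We begin with what standard semicontinuity arguments give.

\begin{theorem}\label{extreme}
For every nondecreasing $U$ the following hold.
\begin{itemize}
\item[(a)] $T^n\lv\uparrow V_-$ and $T^n\uv\downarrow V_+$. These limits are the least and the greatest solution of $v=Tv$ in $B$.
\item[(b)] $V_\pm(t,i,\lambda)=V(t,i,\lambda\pm)$.
\item[(c)] $V_-$ has a minimizer, and every minimizer is an optimal stationary policy for the utility $U_-$.
\end{itemize}
\end{theorem}

\begin{proof}
The functions $T^n\lv$ increase to a lower semicontinuous $w\in B$. For an increasing sequence of lower semicontinuous functions on a compact set, minimum and limit commute. Hence $Tw=w$. Since $U_-(\Lambda_n)\le U_-(\Lambda_\infty)$, Theorem \ref{finite}(c) gives $w\le V_-$. If $f$ is a minimizer of $w$, then left continuity gives
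\[
w(x)=\EE^f_x[w(S_n)]\ge\EE^f_x[U_-(\Lambda_n)]\longrightarrow\EE^f_x[U_-(\Lambda_\infty)]\ge V_-(x).
\]
So $w=V_-$, and (c) holds.

Under every policy $\uv(S_n)\downarrow U_+(\Lambda_\infty)$. Interchanging the infima over $n$ and $\pi$ gives $T^n\uv\downarrow V_+$. Interchanging those over $n$ and $a$ gives $TV_+=V_+$. Every solution in $B$ lies between $T^n\lv$ and $T^n\uv$, so (a) is proved.

We have $U(\Lambda_\infty+h)\downarrow U_+(\Lambda_\infty)$ as $h\downarrow0$, and another interchange of infima gives (b) for $V_+$. Finally, for $h>0$,
\[
V_-(t,i,\lambda-h)\le V(t,i,\lambda-h)\le V_-(t,i,\lambda).
\]
Since $V_-$ is lower semicontinuous, (b) follows for $V_-$.
\end{proof}

\begin{definition}
The utility $U$ is \emph{regular} for the model if $v=Tv$ has exactly one solution in $B$.
\end{definition}

By Theorem \ref{extreme}, $U$ is regular if and only if $V_-=V_+$. In that case $V$ is the unique solution, it is continuous, and both $T^n\lv$ and $T^n\uv$ converge to it. Every continuous $U$ is regular, so Theorem \ref{extreme} contains Theorems 2 and 4 of \cite{BS}. In a model with constant cost rate, on the other hand, no utility with a jump is regular.

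To decide what happens in general, put
\[
W(i,y)=\sup_\pi\PP^\pi_i(\Lambda_\infty\le y),\qquad\text{so that}\qquad W(i,y-)=\sup_\pi\PP^\pi_i(\Lambda_\infty<y).
\]
The step utility $U^0=1_{(0,\infty)}$ is left-continuous and has the value function $1-W(i,-\lambda/z)$. By Theorems \ref{finite} and \ref{extreme}, $W(i,\cdot)$ is right-continuous and
\begin{align}
W(i,y)&=\lim_n\,\sup_\pi\PP^\pi_i(\Lambda_n\le y),\label{Wlim}\\
W(i,y)&=\max_{a\in A(i)}\sum_j\int W\big(j,\,q(i,a)+(y-q(i,a))e^{\alpha s}\big)Q(ds,j|i,a).\label{Weq}
\end{align}
Moreover, $U^0$ is regular exactly when each $W(i,\cdot)$ is continuous.

For a level $\theta$, let $Y_n=(\theta-\Lambda_n)/Z_n$ be the remaining budget. Under any policy, $\PP^\pi_x(\Lambda_\infty\le\theta|\FF_n)\le W(X_n,Y_n)$. L\'evy's zero--one law therefore gives
\begin{equation}\label{levy}
W(X_n,Y_n)\to1\quad\text{almost surely on }\{\Lambda_\infty=\theta\}.
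\end{equation}

Let $\Delta_n(i)$ be the supremum of $(T^n\uv-T^n\lv)(0,i,0)$ over all nondecreasing $U$ with values in $[0,1]$. It is nonincreasing in $n$. For every nondecreasing $U$ and every $x=(t,i,\lambda)$,
\begin{equation}\label{relative}
(T^n\uv-T^n\lv)(x)\le\Delta_n(i)\,(\uv-\lv)(x).
\end{equation}
Indeed, by Theorem \ref{finite}(c), both sides depend only on the restrictions of $U_\pm$ to $[\lambda,\lambda+bz]$. These do not change when $U$ is truncated at the levels $\lv(x)$ and $\uv(x)$. Affine changes of the argument and the value of $U$ then give \eqref{relative}.

\begin{theorem}\label{reduction}
The following are equivalent.
\begin{itemize}
\item[(a)] Every nondecreasing utility is regular.
\item[(b)] The step utility $U^0$ is regular, that is, $W(i,\cdot)$ is continuous for every $i$.
\item[(c)] $\Delta_n(i)\to0$ for every $i$.
\end{itemize}
\end{theorem}

\begin{proof}
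By \eqref{relative}, (c) implies (a), and (a) contains (b).

Assume (b), and fix $U$ and $x$. Let $f$ be a minimizer of $V_-$ and put $D=V_+-V_-$. Under $\PP^f_x$, the process $V_-(S_n)$ is a martingale and $V_+(S_n)$ is a submartingale. So $D(S_n)$ is a bounded nonnegative submartingale, and it suffices to show that it tends to zero almost surely. Since $D(S_n)\le\mu(I_n)\to\mu(\{\Lambda_\infty\})$, we need only consider the countably many events $\{\Lambda_\infty=\theta\}$, where $\theta\in I_0$ is an atom of $\mu$.

We have $U_+(u)\le U_-(\theta)$ for $u<\theta$, and $U_+(u)\le U_-(\theta)+\mu(I_0)$ for all $u\in I_0$. Using policies that nearly maximize the probability of ending strictly below $\theta$, we obtain
\[
V_+(S_n)\le U_-(\theta)+\mu(I_0)\big(1-W(X_n,Y_n-)\big).
\]
By (b) and \eqref{levy}, the right side tends to $U_-(\theta)$ almost surely on $\{\Lambda_\infty=\theta\}$. On the same event, $V_-(S_n)\ge U_-(\Lambda_n)\to U_-(\theta)$. This proves (a).

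Assume (a), and fix $i$. Choose utilities $U_n$ with values in $[0,1]$ that come within $1/n$ of the supremum $\Delta_n(i)$. By Helly's theorem, a subsequence converges pointwise to a nondecreasing $U$. Fix $h>0$. Convergence on a finite grid of mesh $h$ shows that, far enough along the subsequence,
\[
U(u-h)-h\le U_n(u)\le U(u+h)+h,\qquad -1\le u\le b+1.
\]
With $\lv$, $\uv$ and $V$ formed from $U$, Theorem \ref{finite}(c) gives
\[
\Delta_n(i)-1/n\le T^n\uv(0,i,h)-T^n\lv(0,i,-h)+2h .
\]
Hence $\lim_n\Delta_n(i)\le V(0,i,h)-V(0,i,-h)+2h$. Since $V$ is continuous, letting $h\downarrow0$ proves (c).
\end{proof}

\begin{corollary}\label{atomless}
Suppose that every sojourn time distribution $Q(\cdot,E|i,a)$ is atomless, and that
\[
\PP^\pi_i\big(C(X_n,A_n)=C(X_0,A_0)\text{ for all }n\big)=0\quad\text{for all $i$ and $\pi$.}
\]
Then every nondecreasing utility is regular, and $\Delta_n(i)\to0$ for every $i$.
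\end{corollary}

\begin{proof}
Take $U=U^0$, $\theta=0$ and $x=(0,i,-y)$, with $f$ and $D$ as in the last proof. Then
\[
D(S_n)=W(X_n,Y_n)-W(X_n,Y_n-),\qquad Y_{n+1}=q_n+(Y_n-q_n)e^{\alpha(T_{n+1}-T_n)},
\]
where $q_n=q(X_n,A_n)$. The first time $\tau$ with $q_\tau\ne y$ is almost surely finite, and $Y_\tau=y$. Given $\FF_\tau$, the variable $Y_{\tau+1}$ is atomless. So it almost surely avoids the countably many points at which some $W(j,\cdot)$ jumps, and $D(S_{\tau+1})=0$. Optional stopping gives $D(x)=0$. Thus Theorem \ref{reduction}(b) holds.
\end{proof}

\subsection{Rate of Convergence}
Define
\[
m(i)=\min\{y:W(i,y)=1\}\in[0,b],\qquad R_n=\Lambda_n+Z_n\,m(X_n).
\]
Thus $R_n\in I_n$ is the least total cost that can still be guaranteed at step $n$. If action $a$ in state $i$ has the outcome $(s,j)$, then $R_n-R_{n+1}=Z_nd$, where
\[
d=d(i,a,s,j)=m(i)-q(i,a)(1-e^{-\alpha s})-e^{-\alpha s}m(j).
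\]
Call $a\in A(i)$ \emph{safe} if $d\ge0$ almost surely. A maximizer in \eqref{Weq} at $y=m(i)$ is safe, so every state has a safe action. As long as safe actions are used, $R_n$ does not increase.

The next assumption does not involve $U$. It says that a budget $y$ has a fixed chance, within $N$ steps, either of being overspent or of exceeding the guaranteed cost by a margin.

\begin{assumption}\label{A3}
There are an integer $N\ge1$ and numbers $\sigma,\eta>0$ such that, for all $i$, $\pi$ and $y$,
\[
\PP^\pi_i\big(\Lambda_k\le y\le R_k+\sigma Z_k\ \text{ for }k=0,\dots,N\big)\le1-\eta .
\]
\end{assumption}

\begin{theorem}\label{rate}
Under Assumption \ref{A3} there are $K<\infty$ and $\gamma\in(0,1)$, depending only on $b,\rho,N,\sigma,\eta$, such that
\begin{equation}\label{geometric}
0\le T^n\uv-T^n\lv\le K\gamma^n(\uv-\lv)\quad\text{for all $n$ and all nondecreasing $U$.}
\end{equation}
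\end{theorem}

\begin{proof}
Put $c=\eta/4$, and choose an integer $\ell>N$ with $(2b/\sigma)\rho^{\ell-N}\le c$. Fix $U$, $x$ and $n$. We work under the policy that uses a minimizer of $T^{n-k-1}\lv$ at step $k<n$, so that $T^{n-k}\lv(S_k)$ is a martingale. For $0\le k\le n$ set
\begin{align*}
D_k&=(T^{n-k}\uv-T^{n-k}\lv)(S_k), & M_k&=\mu(I_k),\\
G_k&=T^{n-k}\lv(S_k)-U_-(\Lambda_k), & H_k&=\mu[\Lambda_k,\,R_k+\sigma Z_k/2).
\end{align*}
These variables are nonnegative, $G_k+D_k\le M_k$, the sequence $M_k$ is nonincreasing, and $D_k$ is a submartingale. The process $G_k$ is a supermartingale, because
\begin{equation}\label{drop}
G_k-\EE[G_l|\FF_k]=\EE\big[\mu[\Lambda_k,\Lambda_l)\big|\FF_k\big],\qquad k\le l\le n.
\end{equation}
We must show that $D_0\le K\gamma^nM_0$. The idea is that one of $G$ and $M$ contracts many times, and that $D$ can be stopped profitably in either case.

\emph{Step 1: comparison with safe actions.} Let $k\le n/2$, and consider using safe actions for $n-k$ steps from $S_k$. The final value of $\Lambda$ is at most $R_k$. By \eqref{decay}, the final value of $bZ$ is below $\sigma Z_k/2$, except on an event of probability at most $(2b/\sigma)\rho^{n-k}$. Off this event the final value of $\uv$ is at most $U_-(\Lambda_k)+H_k$. On it, that value is at most $U_-(\Lambda_k)+M_0$. Hence
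\begin{equation}\label{safe}
G_k+D_k\le H_k+\omega\quad(k\le n/2),\qquad\text{where }\omega=(2b/\sigma)\rho^{n/2}M_0 .
\end{equation}

\emph{Step 2: two kinds of contraction.} Say that a time $k\le n-\ell$ has
\begin{align*}
\text{type A}\quad&\text{if }\ \EE[G_{k+\ell}|\FF_k]\le G_k-cH_k,\\
\text{type B}\quad&\text{if }\ \EE[M_{k+\ell}|\FF_k]\le(1-c)M_k .
\end{align*}
Call $k$ \emph{marked} if it has at least one of the two types. We claim that, if $k+N+\ell\le n$,
\begin{equation}\label{marked}
\PP\big(\text{some time in $[k,k+N]$ is marked}\,\big|\,\FF_k\big)\ge c.
\end{equation}
Condition on a history up to step $k$ for which $k$ is not of type B. By Fubini's theorem,
\[
\int_{I_k}\PP(y\in I_{k+\ell})\,\mu(dy)=\EE[M_{k+\ell}]>(1-c)\mu(I_k).
\]
So some $y$ satisfies $\PP(y\in I_{k+\ell})>1-c$. Let $\tau$ be the first $l\ge k$ with $y>R_l+\sigma Z_l$. On $\{y\in I_{k+\ell}\}$ we have $\Lambda_l\le y$ for all $l\le k+N$. Assumption \ref{A3}, scaling, \eqref{decay} and the choice of $\ell$ now show that the event
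\[
\{\tau\le k+N\}\cap\{y\in I_{k+\ell}\}\cap\{bZ_{k+\ell}\le\sigma Z_{k+N}/2\}
\]
has probability at least $\eta-2c=2c$. On this event,
\[
\Lambda_{\tau+\ell}\ge\Lambda_{k+\ell}\ge y-bZ_{k+\ell}>R_\tau+\sigma Z_\tau/2 .
\]
Put $p_l=\PP(\Lambda_{l+\ell}\ge R_l+\sigma Z_l/2\,|\,\FF_l)$. Then $\EE[p_\tau;\tau\le k+N]\ge2c$, and so $\PP(\tau\le k+N,\ p_\tau\ge c)\ge c$. By \eqref{drop}, a time $l$ with $p_l\ge c$ has type A. This proves \eqref{marked}.

\emph{Step 3: counting.} Let $J=\lfloor n/(2(N+\ell))\rfloor$. For $j=0,\dots,J-1$, select the first marked time in $[j(N+\ell),\,j(N+\ell)+N]$, if there is one. The selected times are at most $n/2-\ell$ and are at least $\ell$ apart. By \eqref{marked}, their number $\nu$ satisfies $\EE[2^{-\nu}]\le(1-c/2)^J$. Thus
\begin{equation}\label{count}
\PP(\nu<2r)\le4^re^{-cJ/2},\qquad r\ge1.
\end{equation}
Let $\tau^A_r$ be the $r$th selected time of type A, and $\tau^B_r$ the $r$th of type B, with the value $\infty$ if there is none. These are stopping times. Since $M_k$ is nonincreasing and $\tau^B_{r+1}\ge\tau^B_r+\ell$, induction gives
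\begin{equation}\label{typeB}
\EE[M_{\tau^B_r};\tau^B_r<\infty]\le(1-c)^{r-1}M_0 .
\end{equation}
Put $\hat G_r=\EE[G_{\tau^A_r};\tau^A_r<\infty]$, and define $\hat H_r$ in the same way from $H$. Optional sampling of the nonnegative supermartingale $G$ gives
\[
0\le\hat G_{r+1}\le\EE[G_{\tau^A_r+\ell};\tau^A_r<\infty]\le\hat G_r-c\hat H_r .
\]
By \eqref{safe}, $\hat H_r\ge\hat G_r-\omega$. Hence $\hat G_{r+1}\le(1-c)\hat G_r+c\omega$. Since $\hat G_1\le M_0$, we get
\begin{equation}\label{typeA}
c\hat H_r\le\hat G_r\le(1-c)^{r-1}M_0+\omega .
\end{equation}

\emph{Step 4: stopping.} Stop $D$ at $\min(\tau^A_r,\tau^B_r,n)$. At $\tau^A_r$ use \eqref{safe}, and at the other two times use $D_k\le M_k$. If $\tau^A_r=\tau^B_r=\infty$, then $\nu<2r$. From \eqref{count}--\eqref{typeA} we obtain
\[
D_0\le(1+1/c)\big((1-c)^{r-1}M_0+\omega\big)+4^re^{-cJ/2}M_0 .
\]
Take $r=1+\lfloor cJ/8\rfloor$. Then $4^re^{-cJ/2}\le4e^{-cJ/4}$, and every term is $M_0$ times a quantity that decays geometrically in $n$.
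\end{proof}

\begin{corollary}\label{holder}
Suppose that Assumption \ref{A3} holds, and that for some $\xi>0$,
\[
\Xi=\sup_{i,a}\int e^{\xi s}Q(ds,E|i,a)<\infty .
\]
Then there are $K',\beta>0$ such that, for all nondecreasing $U$, all $(t,i,\lambda)$ and $0<h\le bz$,
\[
V(t,i,\lambda+h)-V(t,i,\lambda)\le K'(h/z)^\beta\,\mu[\lambda,\lambda+2bz].
\]
\end{corollary}

\begin{proof}
The number $2\bar c$ also bounds the cost rate. So Theorem \ref{rate} holds, with other constants, for $\tilde v(x)=U_+(\lambda+2bz)$ in place of $\uv$. Let $M=\mu[\lambda,\lambda+2bz]$ and $u=h/(bz)$. Under any policy started at $x$,
\[
U(\Lambda_\infty+h)\le\tilde v(S_n)+M1_{\{bZ_n<h\}},\qquad \PP^\pi_x(bZ_n<h)\le u^{\xi/\alpha}\,\Xi^n .
\]
Therefore $V(t,i,\lambda+h)\le V(x)+M(K\gamma^n+u^{\xi/\alpha}\Xi^n)$. Now take $n=\lfloor\xi\log(1/u)/(2\alpha\log\Xi)\rfloor$.
\end{proof}

\subsection{Finite State Space}
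For finite $E$, the conditions above can be read off from $m$ and the one-step transitions.

\begin{definition}
An action is \emph{rigid} if $d=0$ almost surely. A nonempty set $F\subset E$ is \emph{rigid} if every $i\in F$ has a rigid action under which the next state lies in $F$ almost surely. It is a \emph{trap} if, at every $i\in F$, all safe actions are rigid and keep the next state in $F$ almost surely.
\end{definition}

Every trap is rigid. The two notions agree if each state has only one safe action.

\begin{theorem}\label{norigid}
If $E$ is finite and has no rigid subset, then Assumption \ref{A3} holds, and hence so does \eqref{geometric}. This applies whenever $E$ is finite and the hypotheses of Corollary \ref{atomless} hold.
\end{theorem}

\begin{proof}
For $\sigma\in[0,1]$ let $w_0(i,y,\sigma)=1_{\{0\le y\le m(i)+\sigma\}}$ and, writing $q=q(i,a)$,
\[
w_{N+1}(i,y,\sigma)=w_0(i,y,\sigma)\max_{a\in A(i)}\sum_j\int w_N\big(j,q+(y-q)e^{\alpha s},\sigma\big)Q(ds,j|i,a).
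\]
As in Theorem \ref{finite}(a) and (c), with signs reversed, $w_N$ is upper semicontinuous in $(y,\sigma)$ and equals the maximum over $\pi$ of the probability in Assumption \ref{A3}. The $w_N$ decrease to an upper semicontinuous function $w$. By compactness of $A(i)$, this limit is a fixed point of the same recursion.

Suppose that Assumption \ref{A3} fails. Then for every $N$ there is $(i_N,y_N)\in E\times[0,b+1]$ with $w_N(i_N,y_N,1/N)=1$. By monotonicity in $N$ and upper semicontinuity, a limit point $(i,y)$ satisfies $w(i,y,0)=1$.

Any pair with $w(i,y,0)=1$ has $y\le m(i)$. By \eqref{Wlim} it also has $W(i,y)=1$, so $y=m(i)$. Thus $F=\{i:w(i,m(i),0)=1\}$ is nonempty. For $i\in F$, a maximizing action in the equation for $w$ leads almost surely to a pair $(j,m(j))$ with $j\in F$. This says that $d=0$ and $j\in F$ almost surely. So $F$ is rigid, a contradiction.

Now let the sojourn times be atomless. Since $d=m(i)-q+e^{-\alpha s}(q-m(j))$, a rigid action has $q=m(i)=m(j)$ for every possible next state $j$. A rigid set would therefore give a policy with constant cost rate.
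\end{proof}

\begin{theorem}\label{trap}
Let $E$ and all the sets $A(i)$ be finite.
\begin{itemize}
\item[(a)] For every nondecreasing $U$, the function $V_-$ is the only Borel solution of $v=Tv$ with $U_-(\lambda)\le v(x)\le U_-(\lambda+zm(i))$ for all $x$.
\item[(b)] Every nondecreasing utility is regular if and only if there is no trap.
\end{itemize}
\end{theorem}

\begin{proof}
By finiteness there is $\kappa\in(0,1)$ such that $\PP(|d|\ge\kappa)\ge\kappa$ for each nonrigid action, and $\PP(d\le-2\kappa)\ge\kappa$ for each unsafe action. Put
\[
p=\kappa\min_j\big(1-W(j,m(j)-\kappa)\big)>0 .
\]
Under any policy and for any level $\theta$,
\begin{equation}\label{unsafe}
\PP(\Lambda_\infty>\theta\,|\,\FF_n)\ge p\quad\text{if $A_n$ is unsafe and }\theta\le R_n+\kappa Z_n .
\end{equation}
Indeed, with conditional probability at least $\kappa$ we have $R_{n+1}\ge\theta+\kappa Z_{n+1}$, that is, $Y_{n+1}\le m(X_{n+1})-\kappa$.

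(a) We first show that, under any policy,
\begin{equation}\label{often}
R_n\le\theta\ \text{ infinitely often, almost surely on }\{\Lambda_\infty=\theta\}.
\end{equation}
Let $u_n=(R_n-\theta)/Z_n=m(X_n)-Y_n$. By \eqref{levy} and the finiteness of $E$, we have $\limsup u_n\le0$ almost surely on this event. On the part of it where $u_n>0$ for all large $n$, we get $u_n\to0$, and hence
\[
(R_n-R_{n+1})/Z_n=u_n-u_{n+1}Z_{n+1}/Z_n\to0 .
\]
By the conditional Borel--Cantelli lemma, nonrigid actions are almost surely used only finitely often there. So $R_n$ is eventually equal to its limit $\theta$, contrary to $u_n>0$. This proves \eqref{often}.

Using safe actions shows that $V_-$ satisfies the stated bounds. Let $v$ be any solution that does. Then $v\in B$, so $v\ge V_-$. Under a minimizer of $V_-$, the process $(v-V_-)(S_n)$ is a bounded submartingale, and it is at most $\mu[\Lambda_n,R_n)$. This bound tends to zero if $\Lambda_\infty$ is not an atom of $\mu$. If $\Lambda_\infty=\theta$ is an atom, then by \eqref{often} the bound is infinitely often at most $\mu[\Lambda_n,\theta)$, which also tends to zero. So the almost sure limit of the submartingale is zero, and $v=V_-$.

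(b) Let $F$ be a trap, let $i\in F$, and consider any policy started at $(0,i,0)$. Up to the first use of an unsafe action, $X_n\in F$ and $R_n=m(i)$. If no unsafe action is ever used, then $\Lambda_\infty=m(i)$. Otherwise \eqref{unsafe} applies at the first use, with $\theta=m(i)$. Hence $W(i,m(i)-)\le1-p$, and $U^0$ is not regular.

Now suppose that there is no trap. Let $E_0$ be the set of states with a safe nonrigid action. Let $E_{k+1}$ consist of $E_k$ and the states with a safe action that leads to $E_k$ with positive probability. If the complement of $\bigcup_kE_k$ were nonempty, it would be a trap. So we can define a safe rule $g:E\to A$ by taking, in each state, an action that first puts the state in this union. Under $g$ the chain visits $E_0$ infinitely often, and at each visit $R_n$ falls strictly with probability at least $\kappa$. Therefore
\begin{equation}\label{strict}
\PP^g_i(\Lambda_\infty<m(i))=1\quad\text{for all }i.
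\end{equation}
It follows that $V_+(x)\le U_-(\lambda+zm(i))$, and (a) gives $V_+=V_-$.
\end{proof}

The last theorem covers, in particular, every finite discounted Markov decision process in discrete time.

\begin{theorem}\label{dichotomy}
Let $E$ and all the sets $A(i)$ be finite, and let the sojourn times take finitely many values. If there is a trap, then the step utility is not regular. If there is no trap, then \eqref{geometric} holds with constants $K$ and $\gamma<1$ that do not depend on $U$.
\end{theorem}

\begin{proof}
The first assertion was proved above. Assume that there is no trap, and keep $\kappa$, $p$ and $g$ from the last proof. There are constants with $0<\zeta_1\le Z_{n+1}/Z_n\le\zeta_2<1$. Every possible outcome $(s,j)$ has probability at least some $p_0>0$, and every possible nonzero value of $|d|$ is at least some $d_0>0$. In Steps 1 and 2 the utility is strictly increasing and left-continuous, and $f$ is a minimizer of $V$.

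\emph{Step 1: a long wait is strictly worse.} By \eqref{strict} there is $r\in(0,\kappa]$ such that $\PP^g_j(\Lambda_\infty\le m(j)-r)\ge1-p$ for all $j$. Put $\vartheta=r/(2(\kappa+b))$. We claim that, for $x=(t,i,\lambda)$ and $x'=(t',i,\lambda')$ with $z'=e^{-\alpha t'}$,
\begin{equation}\label{wait}
\lambda+zm(i)=\lambda'+z'm(i)\ \text{ and }\ z'\le\vartheta z\quad\Longrightarrow\quad V(x)<V(x').
\end{equation}
Let $R=\lambda+zm(i)$. For a policy started at $(0,i,0)$, call $\Gamma=m(i)-\Lambda_\infty$ its gain. Then $V(x)$ and $V(x')$ are the minima over policies of $\EE[U(R-z\Gamma)]$ and $\EE[U(R-z'\Gamma)]$. Let $\pi$ attain the second minimum, with gain $\Gamma$. Let $\pi'$ follow $\pi$ until the first time $\tau$ at which $\pi$ would take an unsafe action, and follow $g$ from then on. We show that its gain $\Gamma'$ stochastically dominates $2\vartheta\Gamma^+$.

On $\{\tau=\infty\}$ we have $\Gamma'=\Gamma\ge0$. Otherwise, condition on the history up to $\tau$ and put $u=m(i)-R_\tau\ge0$. Then $\Gamma'\ge u$ and $\Gamma\le u+bZ_\tau$. If $u\ge\kappa Z_\tau$, then $u\ge2\vartheta(u+bZ_\tau)$, which gives the domination. Suppose that $u<\kappa Z_\tau$. Then $2\vartheta\Gamma^+\le rZ_\tau$, and by \eqref{unsafe}, $\Gamma^+=0$ with probability at least $p$. On the other hand $\Gamma'\ge0$, and $\Gamma'\ge rZ_\tau$ with probability at least $1-p$. So the domination holds in this case too.

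Consequently $V(x)\le\EE[U(R-2z'\Gamma^+)]$. If $\PP(\Gamma>0)>0$, this is strictly less than $\EE[U(R-z'\Gamma)]=V(x')$. If not, then $V(x')\ge U(R)$, while $V(x)<U(R)$ by \eqref{strict}. This proves \eqref{wait}.

\emph{Step 2: an optimal policy cannot follow one point surely.} Choose an integer $l\ge1$ with $\zeta_2^l\le\vartheta$, put $N_0=l|E|$, and choose $N\ge N_0$ with $4b\zeta_2^N<d_0\zeta_1^{N_0}$. None of these depends on $U$. Consider the nested intervals $I'_n=[\Lambda_n,\Lambda_n+2bZ_n]$. We claim that
\begin{equation}\label{escape}
\PP^f_x(y\in I'_N)\le1-p_0^N\quad\text{for all $x$ and $y$.}
\end{equation}
Otherwise $y\in I'_N$ almost surely. Then $|\Lambda_\infty-y|\le\chi$ almost surely, where $\chi=2bz\zeta_2^N$. At every history of positive probability, the definition of $m$ gives $R_k\le y+\chi$. Optimality of $f$ gives $U(y-\chi)\le V(S_k)\le U(R_k)$, so $R_k\ge y-\chi$. For $k<N_0$ we obtain $|R_{k+1}-R_k|\le2\chi<d_0Z_k$, and hence $R_{k+1}=R_k$.

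Since $V(S_k)$ is a martingale, there is a path of length $N_0$ and of positive probability along which it does not increase. Two of the times $0,l,\dots,l|E|$ on this path have the same state in $E$. This contradicts \eqref{wait} and proves \eqref{escape}.

\emph{Step 3: conclusion.} By \eqref{escape}, Fubini's theorem and the Markov property,
\[
\EE^f_x[\mu(I'_{kN})]\le(1-p_0^N)^k\mu(I'_0).
\]
If $0\le h\le bz\zeta_1^{kN}$, then $\Lambda_\infty$ and $\Lambda_\infty+h$ both lie in $I'_{kN}$. Using the actions prescribed by $f$ from $x$ also for the initial cost $\lambda+h$, we get
\[
V(t,i,\lambda+h)-V(t,i,\lambda)\le(1-p_0^N)^k\,\mu[\lambda,\lambda+2bz].
\]
Now let $U$ be any nondecreasing utility with values in $[0,1]$. By Theorem \ref{trap}, $V=V_-=V_+$. Apply the last bound to $u\mapsto U_-(u)+\varepsilon u$ and let $\varepsilon\downarrow0$. This gives $K_1,\beta>0$, independent of $U$, such that
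\[
V(0,i,\lambda+h)-V(0,i,\lambda)\le K_1h^\beta\quad\text{for all $i$, $\lambda$ and $h>0$.}
\]
With $h=b\zeta_2^n$, Theorem \ref{finite}(c) gives $T^n\uv(0,i,0)\le V(0,i,h)$ and $T^n\lv(0,i,0)\ge V(0,i,-h)$. Hence $\Delta_n(i)\le K_1(2b\zeta_2^n)^\beta$, and \eqref{relative} completes the proof.
\end{proof}

\begin{remark}
We close with examples and limitations. In all examples $\alpha=\bar c=1$.
\begin{enumerate}
\item \emph{The total cost can have atoms under our hypotheses.} Let two states alternate, with sojourn times uniform on $[0.1,0.2]$. Let the available cost rates be $\{0,1\}$ in one state and $\{0.1,0.9\}$ in the other. Theorem \ref{norigid} gives \eqref{geometric}. Start at $(0,i,0)$, put $Y_n=(\frac12-\Lambda_n)/Z_n$, and choose the lower rate exactly when $Y_n\le\frac12$. Then $Y_n$ stays in $[0.3,0.7]$, so $\Lambda_\infty=\frac12$ surely. This policy is optimal from $(0,i,0)$ for $U=1_{(1/2,\infty)}$, and along it $\mu(I_n)=1$ for all $n$. So \eqref{geometric} cannot be proved by estimating the truncation error policy by policy.

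\item \emph{Assumption \ref{A3} is not confined to finite $E$.} It holds with $N=2$ and $\sigma=1$ if the sojourn times are exponential, with rates in a compact subset of $(0,\infty)$, and the cost rate changes by at least a fixed $\kappa>0$ at every jump. Write $q_n=q(X_n,A_n)$ and $Y_n=(y-\Lambda_n)/Z_n$. If $|Y_0-q_0|\ge\kappa/4$, a long first sojourn takes $Y_1$ out of $[0,2]$. Otherwise a first sojourn shorter than $\log2$ gives $|Y_1-q_1|\ge\kappa/2$, and a long second sojourn takes $Y_2$ out of $[0,2]$.

\item \emph{Theorem \ref{dichotomy} fails for general sojourn times.} In state $1$ the cost rate is $1$. The controller may return to $1$ after one time unit, or move to $2$ after an unbounded random time $\Theta\ge1$. States $2$ and $3$ are uncontrolled, with cost rates $0$ and $1$, unit sojourn times, and a next state uniform on $\{2,3\}$. Here $m(1)=m(3)=1$ and $m(2)=e^{-1}$. Each state has a safe nonrigid action, so there is no trap, but $\{1\}$ is rigid. For $U=1_{(1-e^{-n},\infty)}$, waiting gives $T^n\lv(0,1,0)=0$, whereas $V(0,1,0)\ge\PP(\Theta>n)$. So $\Delta_n(1)$ can tend to zero arbitrarily slowly.

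\item \emph{Left continuity matters for the existence of an optimal policy.} Let all sojourn times equal $1$. In a state with cost rate $\frac12$, the controller may stay or leave. Leaving leads to an absorbing state with cost rate $0$ or $1$, with probabilities $\frac13$ and $\frac23$. For $U(u)=u+1_{\{u\ge1/2\}}$, leaving at the $k$th jump has value $\frac76+\frac16e^{-k}$, and never leaving has value $\frac32$. The infimum is not attained. This model has traps. We have not determined whether left continuity can be dropped under the hypotheses of Theorem \ref{norigid}.

\item The constants in Theorem \ref{rate} are not optimized. For one fixed Lipschitz utility, the rate $\rho^n$ given by the argument of \cite{BS} is better than the rate our proof gives. The gain in \eqref{geometric} is that no derivative or modulus of continuity of $U$ enters.
\end{enumerate}
\end{remark}

\end{document}
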